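\documentclass[12pt]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\newtheorem{proposition}{Proposition}
\newcommand{\eh}{\overline{e}}
\newcommand{\el}{\underline{e}}
\newcommand{\step}[1]{\medskip\noindent\textsc{#1:}}

\begin{document}

\title{Contract Design with Unknown Self-Control Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

This note determines how a monopolist should contract with a naive consumer when she does not know how costly self-control is for him. Preferences are those of \citet{GP}, with nonlinear costs as in \citet{FL} and \citet{NT10,NT15}. Contracts that exploit naivety go back to \citet{DM}, \citet{ES} and \citet{HK}. We borrow two devices from this literature. The \emph{bait}, an offer the consumer wrongly expects to take, appears in \citet{ES}. The \emph{decoy}, a tempting offer that makes the bait harder to choose, is due to \citet{MNO20}. \citet{EMS} and \citet{Ga} screen consumers who are aware of their temptations, and \citet{BY} make awareness endogenous.

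The closest work is \citet{MNO19}, henceforth MNO. Their consumer is fully naive and his convex cost function is known. They describe the best contract with at most three offers by implicit equations, and their Proposition 1 solves for it when the cost is piecewise linear with one kink. We extend that proposition in two ways, optimizing over deterministic contracts of any size.

First, the monopolist may know only a set of possible cost functions and maximize her worst-case profit. We solve this problem for every such set, convex or not, and for every belief about self-control that is common to all types (Proposition \ref{p:general}). With convex costs and full naivety the solution is explicit. Four offers suffice if the set has a weakest and a strongest member, while otherwise every alternative may have to be offered (Proposition \ref{p:convex}). When only the position of the kink is unknown we obtain four cases, which reduce to those of MNO when the uncertainty disappears (Proposition \ref{p:linear}).

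Second, she may have a prior over finitely many fully naive types with convex costs, ordered by marginal cost. We give an exact recursion for the optimal contract and a polynomial-time additive approximation scheme (Proposition \ref{p:prior}). Exact optimization is NP-hard already for the cost functions of MNO (Proposition \ref{p:hard}).

\section{Model}

Each alternative $s$ in a finite set $X$ has a utility value $u(s)$, a temptation value $v(s)$ and a production cost $c(s)$. Write $e=v-u$ for excess temptation and put $\sigma=v-c$. Let $z^*$ be a maximizer and $y^*$ a minimizer of $e$, with values $\eh$ and $\el$, and assume $\Delta=\eh-\el>0$. In examples we specify only $e$ and $\sigma$, since any pair arises from $u=0$, $v=e$, $c=e-\sigma$. Adding a constant to both $u$ and $v$ adds it to all attainable profits, so their sign plays no role.

A \emph{cost function} is a continuous nondecreasing $\varphi:\mathbb R_+\to\mathbb R_+$ with $\varphi(0)=0$. A contract is a nonempty finite set of offers $(s,p)$. It is convenient to let an alternative appear at several prices. All but its cheapest offer can be deleted without any effect. Let $M$ be the largest value of $v(s)-p$ in the contract. In the second period, a consumer of type $\varphi$ takes an offer that maximizes
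\begin{equation}\label{e:utility}
u(s)-p-\varphi\big(M-v(s)+p\big),
\end{equation}
and the monopolist earns $p-c(s)$. Ties go to the more profitable offer, and remaining ties are settled by an order on offers that is the same for all types.

In the first period every type believes that his cost function is $\hat\varphi$. He accepts the contract if the maximum of \eqref{e:utility}, computed with $\hat\varphi$, is nonnegative. He is \emph{fully naive} if $\hat\varphi=0$. Since all types hold the same belief, they cannot be sorted in the first period, and the monopolist proposes a single contract. We optimize over contracts that are accepted.

\step{Depths} Call $d=M-v(s)+p$ the \emph{depth} of the offer $(s,p)$. A contract is equivalently a number $M$ together with finitely many pairs $(s,d)$ whose smallest depth is zero. Put $h_\varphi(d)=d+\varphi(d)$. Then \eqref{e:utility} equals $M-e(s)-h_\varphi(d)$. Therefore:
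\begin{itemize}
\item type $\varphi$ takes an offer that minimizes the \emph{loss} $e(s)+h_\varphi(d)$;
\item the profit from $(s,d)$ is $\sigma(s)+d-M$;
\item the contract is accepted if and only if $e(y)+h_{\hat\varphi}(d)\le M$ for some offer $(y,d)$.
\end{itemize}

For $d,r\ge0$ define
\[
n_\varphi(d,r)=h_\varphi^{-1}\big(h_\varphi(d)+r\big)-d .
\]
This is the extra depth that type $\varphi$, starting from depth $d$, will bear to lower excess temptation by $r$. We say that $\varphi$ is \emph{weaker} than $\psi$, and $\psi$ \emph{stronger} than $\varphi$, if $\varphi-\psi$ is nondecreasing. For instance, if $\varphi$ is convex, the function $w\varphi(d/w)$ becomes stronger as $w>0$ grows. We use four facts.
\begin{enumerate}
\item[(F1)] $h_\varphi^{-1}$ is increasing and 1-Lipschitz, so $0\le n_\varphi(d,r)\le r$.
\item[(F2)] Let $r=e(s)-e(s')\ge0$. Type $\varphi$ weakly prefers $(s,d)$ to $(s',d')$ if and only if $d'-d\ge n_\varphi(d,r)$. He is indifferent exactly at equality.
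\item[(F3)] If $\varphi$ is convex, $d+n_\varphi(d,r)$ is nondecreasing and 1-Lipschitz in $d$.
\item[(F4)] If $\varphi$ is weaker than $\psi$, then $n_\varphi\le n_\psi$.
\end{enumerate}
The first two follow from the definitions. For the others, $n_\varphi(d,r)$ is the solution $t$ of $h_\varphi(d+t)-h_\varphi(d)=r$. The left side is strictly increasing in $t$ and is weakly larger for a weaker type, which gives (F4). Under convexity it is also nondecreasing in $d$, so $n_\varphi$ is nonincreasing in $d$. Since $d+n_\varphi(d,r)$ is increasing in $d$, (F3) follows.

\subsection{Solving for the Worst-Case Optimal Contract}

Let $\Phi$ be any nonempty set of cost functions. The \emph{guarantee} of an accepted contract is its lowest profit over the types in $\Phi$, and $\Pi^*$ is the supremum of all guarantees. Writing $a^+=\max\{a,0\}$, define
\begin{align}
\tau^*&=\inf_{\varphi\in\Phi}\ \max_{s\in X}\big\{\sigma(s)+n_\varphi(0,\eh-e(s))\big\},\label{e:tau}\\
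L_\varphi(\tau)&=\min_{s\in X}\big\{e(s)+h_\varphi\big((\tau-\sigma(s))^+\big)\big\},\notag\\
b(y,\tau)&=\sup_{\varphi\in\Phi}h_\varphi^{-1}\big((L_\varphi(\tau)-e(y))^+\big).\notag
\end{align}
The inequality $L_\varphi(\tau)\le\eh$ says that $\tau\le\sigma(s)+n_\varphi(0,\eh-e(s))$ for some $s$. Hence
\begin{equation}\label{e:equiv}
L_\varphi(\tau)\le\eh\ \text{ for all }\varphi\in\Phi\quad\Longleftrightarrow\quad\tau\le\tau^* .
\end{equation}
In particular $b(y,\tau)\le\Delta$ when $\tau\le\tau^*$.

\step{Upper Bound} Take an accepted contract with guarantee $\pi$, and set $\tau=\pi+M$. The offer $(s,d)$ taken by type $\varphi$ earns at least $\pi$, so $d\ge(\tau-\sigma(s))^+$. His loss from this offer, and therefore from every offer in the contract, is at least $L_\varphi(\tau)$. An offer of depth zero has loss at most $\eh$, so $\tau\le\tau^*$ by \eqref{e:equiv}. Moreover, every offer $(y,d)$ has $e(y)+h_\varphi(d)\ge L_\varphi(\tau)$ for all $\varphi\in\Phi$, so $d\ge b(y,\tau)$. Applying this to the offer that secures acceptance gives
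\[
\pi=\tau-M\le\tau-e(y)-h_{\hat\varphi}\big(b(y,\tau)\big).
\]

\step{Cost-Plus Contract} Conversely, fix $y\in X$ and $\tau\le\tau^*$, and let $M=e(y)+h_{\hat\varphi}(b(y,\tau))$. Offer the decoy $z^*$ at depth zero, the bait $y$ at depth $b(y,\tau)$, and every $s\in X$ at depth $(\tau-\sigma(s))^+$. Call the offers in the last group \emph{regular}. The contract is accepted because of the bait. The best regular offer gives type $\varphi$ the loss $L_\varphi(\tau)$. This is at most his loss from the decoy by \eqref{e:equiv}, and at most his loss from the bait by the definition of $b$. So some regular offer is optimal for him. Every regular offer earns at least $\tau-M$, and so the contract guarantees $\tau-M$.

Finally, $b(y,\cdot)$ is a supremum of continuous functions. The upper bound is therefore upper semicontinuous in $\tau$. It is at most $\tau-\el$, so it attains its maximum on $\tau\le\tau^*$. Converting depths to prices, we have proved the following.

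\begin{proposition}\label{p:general}
For every nonempty set $\Phi$ of cost functions and every common belief $\hat\varphi$,
\[
\Pi^*=\max_{y\in X,\ \tau\le\tau^*}\Big\{\tau-e(y)-h_{\hat\varphi}\big(b(y,\tau)\big)\Big\}.
\]
Let $(y,\tau)$ be a maximizer and $M=\tau-\Pi^*$. An optimal contract offers $y$ at the price $u(y)-\hat\varphi(b(y,\tau))$, $z^*$ at the price $v(z^*)-M$, and every $s$ at the price $\max\{c(s)+\Pi^*,\,v(s)-M\}$.
\end{proposition}

The monopolist does not need to predict which regular offer the consumer will take, since each of them earns the guarantee. Constant markups also arise in robust pricing without temptation; see \citet{MJ} and \citet{BHM}.

\subsubsection{Convex Costs and Full Naivety}
Suppose now that $\hat\varphi=0$ and that every member of $\Phi$ is convex.

\step{Bait and Decoy} By (F1), $b(y^*,\tau)\le b(y,\tau)+e(y)-\el$. So $y^*$ is an optimal bait. With $d_s=(\tau-\sigma(s))^+$ we have
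\[
b(y^*,\tau)=\sup_{\varphi\in\Phi}\min_{s\in X}\big\{d_s+n_\varphi(d_s,e(s)-\el)\big\},
\]
which is 1-Lipschitz in $\tau$ by (F3). Thus $\tau-b(y^*,\tau)$ is nondecreasing, and $\tau=\tau^*$ is optimal. Since $\tau^*\ge\max\sigma$, at this value $d_s=\tau^*-\sigma(s)$ for every $s$. It follows that
\begin{equation}\label{e:value}
\Pi^*=\inf_{\varphi\in\Phi}\ \max_{s\in X}\Big\{\sigma(s)-\el-n_\varphi\big(\tau^*-\sigma(s),\,e(s)-\el\big)\Big\}.
\end{equation}

\step{Known Cost} Let $\Phi=\{\varphi\}$ and $g(t)=t-h_\varphi^{-1}(t)$. By \eqref{e:tau}, every regular offer has loss at least $\eh$, with equality at a maximizer $x$ in \eqref{e:tau}. Hence $L_\varphi(\tau^*)=\eh$ and $b(y^*,\tau^*)=h_\varphi^{-1}(\Delta)$. The optimal profit is $\tau^*-\el-h_\varphi^{-1}(\Delta)$, that is,
\begin{equation}\label{e:known}
\Pi(\varphi)=\max_{s\in X}\big\{u(s)-c(s)+g(\Delta)-g(\eh-e(s))\big\}.
\end{equation}
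The maximizers in \eqref{e:tau} and \eqref{e:known} coincide. The bait, the decoy and the regular offer of $x$ all have loss $\eh$, so the other offers can be dropped. The prices of $z^*$ and $x$ are $u(z^*)+g(\Delta)$ and $u(x)+g(\Delta)-g(\eh-e(x))$. These solve the implicit equations (5) and (6) of MNO.

\step{Four Offers} Suppose $\varphi_1\in\Phi$ is weaker, and $\varphi_2\in\Phi$ is stronger, than every member of $\Phi$. By (F4), the infimum in \eqref{e:tau} is attained at $\varphi_1$ and the one in \eqref{e:value} at $\varphi_2$. Let $x_1$ and $x_2$ be the respective maximizers, and let $d_1$ and $d_2$ be the depths of their regular offers. Then
\[
d_1=n_{\varphi_1}(0,\eh-e(x_1)),\qquad b(y^*,\tau^*)-d_2=n_{\varphi_2}(d_2,e(x_2)-\el).
\]
By (F2) and (F4), every type weakly prefers $(x_1,d_1)$ to the decoy and $(x_2,d_2)$ to the bait. So the guarantee is preserved when all other regular offers are dropped.

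\step{Many Offers} Without extreme types there is no such bound. Let $X=\{s_0,\dots,s_N\}$ with $N\ge2$, and put $H(j)=j+j^2$ and $e(s_j)=H(N)-H(j)$. Let $\sigma(s_j)=-j$ for $0<j<N$, and $\sigma(s_j)=-j-1$ for $j\in\{0,N\}$. For each $0<i<N$, let $\Phi$ contain the convex piecewise linear function $\psi_i$ that has its only kink at $i$ and agrees with $d^2$ at $0$, $i$ and $N$.

We have $h_{\psi_i}(j)\ge H(j)$, with equality exactly for $j\in\{0,i,N\}$. Hence $\sigma(s_j)+h_{\psi_i}^{-1}(H(j))\le0$, with equality exactly for $j=i$. This gives $\tau^*=0$, $L_{\psi_i}(0)=\eh$ and $b(y^*,0)=N$. Therefore $\Pi^*=-N=\Pi(\psi_i)$ for every $i$, and $s_i$ is the only maximizer in \eqref{e:known} for $\psi_i$.

Deleting $s_i$ from $X$, for $0<i<N$, strictly lowers $\Pi(\psi_i)$. For the other two alternatives, consider $\psi_1$ and write $g(\Delta)-g(\eh-e(s))$ as the integral of $g'$ over $[\eh-e(s),\eh-\el]$. Here $g'$ takes two positive values and jumps up at $\eh-e(s_1)$. Deleting $s_N$ shortens these intervals, and deleting $s_0$ moves them to the left. In both cases no term in \eqref{e:known} rises and the term of $s_1$ strictly falls. So a contract that omits any alternative earns less than $\Pi^*$ from some type. We collect these findings.

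\begin{proposition}\label{p:convex}
Let the consumer be fully naive and let all members of $\Phi$ be convex.
\begin{enumerate}
\item The optimal guarantee is given by \eqref{e:tau} and \eqref{e:value}. It is attained by offering $y^*$ at the price $u(y^*)$, $z^*$ at the price $v(z^*)-\tau^*+\Pi^*$, and every $s$ at the price $c(s)+\Pi^*$.
\item If $\Phi=\{\varphi\}$, three offers suffice and the profit is \eqref{e:known}.
\item If $\Phi$ has a weakest and a strongest member, four offers suffice: the bait, the decoy, and $x_1$ and $x_2$ at cost plus $\Pi^*$.
\item For every size $|X|\ge3$ there is an instance in which every optimal contract offers every alternative.
\end{enumerate}
\end{proposition}

\subsection{Solving the Worst-Case Problem for Piecewise Linear Costs}

We turn to the specification of MNO,
\begin{equation}\label{e:pl}
\varphi_w(d)=ld+(k-l)(d-w)^+,\qquad 0\le l<k,
\end{equation}
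where the kink $w\ge0$ measures willpower. The consumer is fully naive, and the monopolist knows only that $w\in[w_1,w_2]$. The types $w_1$ and $w_2$ are the weakest and the strongest, so Proposition \ref{p:convex}(3) applies. Put $\lambda=(1+l)/(1+k)$ and $S(s)=\sigma(s)-\el$. For $t\in\{l,k\}$ let $x_t$ maximize
\[
P_t(s)=\frac{u(s)+t(v(s)-\el)}{1+t}-c(s)=S(s)-\frac{e(s)-\el}{1+t}.
\]
Observe that $P_l\le P_k\le S$, that $P_k=\lambda P_l+(1-\lambda)S$, and that $P_k-P_l$ is strictly increasing in $e$. Inverting $h_{\varphi_w}$ gives
\begin{equation}\label{e:npl}
n_{\varphi_w}(d,r)=\min\Big\{\frac r{1+l},\ \frac r{1+k}+(1-\lambda)(w-d)^+\Big\}.
\end{equation}
The bounds on willpower enter the guarantee through one number, $T=\tau^*-\el-w_2$. By \eqref{e:tau} and \eqref{e:npl},
\begin{equation}\label{e:T}
T=\max_{s\in X}\min\Big\{P_l(s)+\frac{\Delta}{1+l},\ P_k(s)+\frac\Delta{1+k}+(1-\lambda)w_1\Big\}-w_2,
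\end{equation}
and $x_1$ is a maximizer in \eqref{e:T}. Since $w_2-(\tau^*-\sigma(s))=S(s)-T$, formula \eqref{e:value} becomes $\Pi^*=\max_sG(s)=G(x_2)$, where
\[
G(s)=\lambda P_l(s)+(1-\lambda)\max\big\{P_l(s),\,\min\{S(s),T\}\big\}.
\]

\step{High $T$} We always have $G(s)\le P_k(s)\le P_k(x_k)$. If $T\ge S(x_k)$, this bound is attained at $x_k$.

\step{Low $T$} We also have $G(s)\le\lambda P_l(x_l)+(1-\lambda)\max\{P_l(x_l),T\}$. If $T\le S(x_l)$, this bound is attained at $x_l$. When $T\le P_l(x_l)$ it equals $P_l(x_l)$, and two offers are enough. Indeed, offer only $y^*$ at the price $u(y^*)$ and $x_l$ at the price $c(x_l)+P_l(x_l)$. Their depths are $(e(x_l)-\el)/(1+l)$ and zero, so every type weakly prefers $x_l$ by (F2) and \eqref{e:npl}.

\step{Intermediate $T$} Let $S(x_l)<T<S(x_k)$. Then $T>P_l(s)$ for all $s$, so
\[
G(s)=\min\{P_k(s),\ \lambda P_l(s)+(1-\lambda)T\}.
\]
The first term is the minimum at $x_l$ and the second at $x_k$. If $e(s)<e(x_l)$, then $P_k(s)<P_k(x_l)$, and so $G(s)<G(x_l)$. If $e(s)>e(x_k)$, then $P_l(s)<P_l(x_k)$, and so $G(s)<G(x_k)$. This establishes the next result.

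\begin{proposition}\label{p:linear}
Let the consumer be fully naive, with cost \eqref{e:pl} and $w\in[w_1,w_2]$. The four-offer contract of Proposition \ref{p:convex} is optimal, with $x_1$ a maximizer in \eqref{e:T} and with $x_2$ and $\Pi^*$ as follows.
\begin{enumerate}
\item If $T\ge S(x_k)$, one can take $x_2=x_k$, and $\Pi^*=P_k(x_k)$.
\item If $S(x_l)<T<S(x_k)$, then $e(x_l)\le e(x_2)\le e(x_k)$, and $x_2$ attains
\[
\Pi^*=\max_{s\in X}\min\{P_k(s),\ \lambda P_l(s)+(1-\lambda)T\}.
\]
\item If $P_l(x_l)<T\le S(x_l)$, one can take $x_2=x_l$, and $\Pi^*=\lambda P_l(x_l)+(1-\lambda)T$.
\item If $T\le P_l(x_l)$, one can take $x_2=x_l$, and $\Pi^*=P_l(x_l)$. In this case the bait and $x_l$ alone form an optimal contract.
\end{enumerate}
\end{proposition}

To recover Proposition 1 of MNO, let $w_1=w_2=w$. Then \eqref{e:T} reads
\[
T=\max_{s\in X}\ \min_{t\in\{l,k\}}\Big\{S(s)+\frac{\eh-e(s)-(1+l)w}{1+t}\Big\}.
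\]
For each $t$ the expression in braces is maximized at $x_t$. So $T-S(x_t)$ has the sign of $\eh-e(x_t)-(1+l)w$. When this is nonpositive for $t=l$, we get $T=P_l(x_l)+\Delta/(1+l)-w$. Substitution gives their four ranges of $w$ and their prices.

Once $w$ is unknown, three offers need not be enough. Let $l=1/2$, $k=2$, $w_1=4$ and $w_2=7$, and take four alternatives with
\[
(e,\sigma)=(0,0),\quad(6,10),\quad(12,13),\quad(18,0).
\]
Then $T=10$ and $\Pi^*=8$. If the first, second, third or fourth alternative is deleted, the same formulas give $\Pi^*=4$, $7.5$, $7.5$ or $6.5$, respectively. So the bound in Proposition \ref{p:convex}(3) is sharp.

Ignorance of $w$ can be costly even when an informed monopolist would sell $x_k$ at the same price to all types, as she would if $(1+l)w_2\le\eh-e(x_k)$. In that range
\[
T-S(x_k)=\frac{\eh-e(x_k)+(k-l)w_1}{1+k}-w_2 .
\]
If this is negative, $x_k$ is the only maximizer of $P_k$, and $e(x_k)>\el$, then the formula for $G$ gives $\Pi^*<P_k(x_k)$. The reason is that the price of the decoy depends on $w$. A decoy cheap enough to keep the strongest type away from the bait would be bought by the weakest.

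\subsection{Solving for the Optimal Contract under a Prior}

Let the consumer be fully naive, with one of the convex cost functions $\varphi_1,\dots,\varphi_m$, each weaker than the next. Type $j$ has probability $\mu_j>0$, and the monopolist maximizes expected profit. Put $F_j=\mu_1+\dots+\mu_j$. Write $h_j$ and $n_j$ for $h_{\varphi_j}$ and $n_{\varphi_j}$, set $n_{m+1}=n_m$, and define
\[
I_j(d,r)=\big[d+n_j(d,r),\ d+n_{j+1}(d,r)\big],\qquad j\le m .
\]
A \emph{chain} is a sequence $(s_j,d_j)_{j=1}^{m+1}$ such that $e(s_1)\ge\dots\ge e(s_{m+1})$, $s_{m+1}=y^*$, and
\[
0\le d_1\le n_1(0,\eh-e(s_1)),\qquad d_{j+1}\in I_j\big(d_j,e(s_j)-e(s_{j+1})\big)\quad(j\le m).
\]
Its depths are nondecreasing. Its \emph{value} is
\begin{equation}\label{e:chain}
\sum_{j=1}^m\mu_j\big(\sigma(s_j)+d_j\big)-d_{m+1}-\el=\sum_{j=1}^m\big[\mu_j\sigma(s_j)-F_j(d_{j+1}-d_j)\big]-\el .
\end{equation}
We first show that it is enough to optimize over chains. The reduction to adjacent constraints is the usual single-crossing argument, as in \citet{MR}.

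\step{From Contracts to Chains} Let $(s_j,d_j)$ be the choice of type $j$ from an accepted contract. Suppose $r=e(s_{j+1})-e(s_j)>0$ for some $j<m$. By (F2),
\[
n_{j+1}(d_{j+1},r)\le d_j-d_{j+1}\le n_j(d_{j+1},r).
\]
By (F4) both inequalities are equalities, so both types are indifferent between the two offers. This is impossible, because they break ties in the same way. Thus $e(s_j)$ is nonincreasing, and (F2) gives the interval conditions for $j<m$. The bound on $d_1$ holds because an offer of depth zero has loss at most $\eh$.

Acceptance provides an offer $(y,d)$ with $e(y)+d\le M$. The loss of type $m$ is therefore at most
\[
e(y)+h_m(d)\le\el+h_m(d+e(y)-\el)\le\el+h_m(M-\el).
\]
Define $d_{m+1}=d_m+n_m(d_m,e(s_m)-\el)$. The last display gives $M\ge\el+d_{m+1}$. So expected profit is at most the value of this chain.

\step{From Chains to Contracts} Given a chain, offer its $m+1$ pairs together with $(s_0,d_0)=(z^*,0)$, and set $M=\el+d_{m+1}$. This contract is accepted. Fix a type $j$. For $i<j$, type $i+1$ weakly prefers offer $i+1$ to offer $i$, and by (F2) and (F4) so does type $j$. For $j\le i\le m$, type $i$ weakly prefers offer $i$ to offer $i+1$, and so does type $j$. Hence offer $j$ is optimal for type $j$, and expected profit is at least \eqref{e:chain}.

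\step{Recursion} Let $J_{m+1}=0$ and
\begin{equation}\label{e:J}
J_j(s,d)=\mu_j\sigma(s)+\max_{s',\,t}\big\{J_{j+1}(s',t)-F_j(t-d)\big\},
\end{equation}
where $e(s')\le e(s)$, $t\in I_j(d,e(s)-e(s'))$, and $s'=y^*$ if $j=m$. We claim that $J_j(s,\cdot)$ is nondecreasing and 1-Lipschitz. Assume this for $J_{j+1}$, so that the maximum in \eqref{e:J} exists, and let $d\le\tilde d$. By (F3), passing from $I_j(d,r)$ to $I_j(\tilde d,r)$ moves each endpoint to the right by at most $\tilde d-d$. Match any point of either interval with the nearest point of the other. This gives $t\in I_j(d,r)$ and $\tilde t\in I_j(\tilde d,r)$ with
\begin{equation}\label{e:match}
0\le\tilde t-t\le\tilde d-d .
\end{equation}
The corresponding objectives in \eqref{e:J} differ by
\[
\big[J_{j+1}(s',\tilde t)-J_{j+1}(s',t)\big]+F_j\big[(\tilde d-d)-(\tilde t-t)\big]\in[0,\tilde d-d].
\]
This proves the claim. In particular, it is optimal to make $d_1$ as large as possible.

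\step{Approximation} Fix $\varepsilon\in(0,1]$ and let $\eta=\varepsilon\Delta/m$. Write $\lfloor t\rfloor_\eta$ for $t$ rounded down to a multiple of $\eta$. By (F1), only states with $0\le d\le\eh-e(s)$ are reached. On those states in which $d$ is a multiple of $\eta$, define $\tilde J_j$ by \eqref{e:J} with two changes. The continuation value is $\tilde J_{j+1}(s',\lfloor t\rfloor_\eta)$, and $t$ must be a multiple of $\eta$ or the left endpoint of its interval.

We have $\tilde J_m=J_m$. For $j<m$, replace an optimal $t$ in \eqref{e:J} by the larger of $\lfloor t\rfloor_\eta$ and the left endpoint. This does not increase $t-d$ and does not change $\lfloor t\rfloor_\eta$. The Lipschitz property then gives $\tilde J_j\ge J_j-(m-j)\eta$ by induction. Rounding $d_1$ down costs at most $\eta$ more, so the total loss is at most $\varepsilon\Delta$.

It remains to turn the rounded solution into a chain. Suppose its current state is $(s,d)$, its next choice is $(s',t)$, and the chain built so far has reached $(s,\tilde d)$ with $\tilde d\ge d$. Extend the chain by $(s',\tilde t)$, with $\tilde t$ matched to $t$ as in \eqref{e:match}. Then $\tilde t\ge\lfloor t\rfloor_\eta$, so the construction continues. Also $\tilde t-\tilde d\le t-d$, so by \eqref{e:chain} the chain is worth at least as much as the rounded solution. There are $O(m^2|X|/\varepsilon)$ states in all, each with $O(m|X|/\varepsilon)$ choices. We have shown the following.

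\begin{proposition}\label{p:prior}
Let the consumer be fully naive, with any prior over $m$ convex cost functions ordered from weakest to strongest. The optimal expected profit is
\[
\max_{s\in X}J_1\big(s,\,n_1(0,\eh-e(s))\big)-\el ,
\]
and the contract built from a maximizing chain attains it with at most $m+2$ offers. For $\varepsilon\in(0,1]$, a contract within $\varepsilon\Delta$ of the optimum can be found with $O(m^3|X|^2/\varepsilon^2)$ arithmetic operations and evaluations of the $n_j$.
\end{proposition}

\subsubsection{Exact Optimization}
One might hope to replace the recursion by a short list of cases when costs are given by \eqref{e:pl}. We show that the problem contains \textsc{Subset Sum}: given positive integers $a_1,\dots,a_N$ and $B\le Q=\sum_ja_j$, decide whether $\sum_j\xi_ja_j=B$ for some $\xi\in\{0,1\}^N$. This problem is NP-complete \citep{GJ}. \citet{DDT} reduce it to a different pricing problem, with a budget-additive buyer.

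\step{Construction} Let $l=1/2$, $k=2$, $m=N+1$ and $K=5mQ$. Type $j$ has willpower $w_j=jK$. Each type $j\le N$ has probability $\gamma=1/(8N)$, and type $m$ has probability $7/8$. For $j\le N$ and $i\in\{0,1\}$ put
\[
q_{j,i}=jQ+i\,2^{-j}a_j,\qquad \rho=\sum_{j=1}^N2^{j-m}jQ+2^{-m}B .
\]
These numbers lie in $[0,K/5]$, and
\begin{equation}\label{e:subset}
\sum_{j=1}^N2^{j-m}q_{j,\xi_j}=\rho\quad\Longleftrightarrow\quad\sum_{j=1}^N\xi_ja_j=B .
\end{equation}
Set $\el=0$ and describe the $2N+3$ alternatives by $A=\frac23(\eh-e)$:
\[
A(z^*)=0,\quad A(x_{j,i})=w_j+q_{j,i},\quad A(x^*)=w_m+\rho,\quad A(y^*)=3w_m+\rho .
\]
Let $\sigma(y^*)=-2w_m/\gamma$ and let $\sigma=0$ elsewhere. For type $j$, minimizing the loss is the same as maximizing the \emph{score} $A(s)-d-(d-w_j)^+$. The target profit is
\[
\Pi_0=\sum_{j=1}^m\mu_jw_j+\gamma\rho-2w_m .
\]
All these data are rational and have polynomial length.

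\step{A Subset Gives a Chain} Suppose $\xi$ satisfies \eqref{e:subset}. Define $R_1=0$ and $R_{j+1}=(R_j+q_{j,\xi_j})/2$, so that $R_m=\rho$. Since $q_{j,\xi_j}$ increases in $j$, induction gives $R_j\le R_{j+1}\le q_{j,\xi_j}$. For $j\le N$ let $s_j=x_{j,\xi_j}$ and $d_j=w_j+R_{j+1}-R_j$, which lies in $[w_j,w_{j+1}]$. Let $(s_m,d_m)=(x^*,w_m)$ and $d_{m+1}=2w_m$.

Every type $j$ gets the score $R_j$ from offer $j$. For $j\le N$, type $j+1$ gets $R_{j+1}$ from offer $j$. Type 1 gets $R_1$ from the decoy, and type $m$ gets $R_m$ from the bait. By (F2), these indifferences show that the sequence is a chain. Its value is $\Pi_0$.

\step{A Chain Gives a Subset} Take a chain of value at least $\Pi_0$. It assigns $y^*$ to no type, since otherwise \eqref{e:chain} would be at most $-2w_m<\Pi_0$. Let $R_j$ be the score of type $j$ from offer $j$, and let $D=R_m-\rho$. Each type weakly prefers his own offer to all others, including the decoy. Hence $R_j\ge0$ and
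\begin{equation}\label{e:rent}
R_{j+1}\ge R_j+\min\{(d_j-w_j)^+,K\}\qquad(j\le N).
\end{equation}
From $A(s_m)\le w_m+\rho$ we get $D\le w_m$ and $d_m-w_m\le\min\{-D,-D/2\}$. Type $m$ is indifferent between his offer and the bait, so $d_{m+1}+(d_{m+1}-w_m)^+=3w_m-D$. The right side exceeds $w_m$, and so $d_{m+1}=2w_m-D/2$. Subtracting $\Pi_0$ from the value of the chain now gives
\begin{equation}\label{e:gap}
0\le\gamma\Big[\sum_{j=1}^N(d_j-w_j)-\rho\Big]+\frac78\min\Big\{-D,-\frac D2\Big\}+\frac D2 .
\end{equation}

Suppose $R_m\ge K$. Then $D>0$, so $d_j\le d_m\le w_m$ for $j\le N$. Type $m$ could take offer $j$, and therefore $R_m\ge R_j+(d_j-w_j)^+\ge d_j-w_j$. The right side of \eqref{e:gap} is then at most $R_m/8-3D/8=3\rho/8-R_m/4<0$, a contradiction.

So $R_m<K$. By \eqref{e:rent} all $R_j$ lie in $[0,K)$, and $d_j-w_j\le R_{j+1}-R_j$ for $j\le N$. Summing, the bracket in \eqref{e:gap} is at most $D-R_1\le D$. The right side of \eqref{e:gap} is thus at most $(\gamma+\frac1{16})D$ if $D<0$, and at most $(\gamma-\frac38)D$ if $D>0$. Both bounds are negative, so $D=0$. Now \eqref{e:gap} forces $R_1=0$ and $d_j-w_j=R_{j+1}-R_j\ge0$ for every $j\le N$. Consequently
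\[
A(s_j)-w_j=2R_{j+1}-R_j\in[0,2\rho]\subset[0,K).
\]
This means that $s_j=x_{j,\xi_j}$ for some $\xi_j\in\{0,1\}$, and that $R_{j+1}=(R_j+q_{j,\xi_j})/2$. Since $R_1=0$ and $R_m=\rho$, the vector $\xi$ satisfies \eqref{e:subset}. As the optimal profit is the largest value of a chain, we obtain our last result.

\begin{proposition}\label{p:hard}
Let the consumer be fully naive, with cost \eqref{e:pl} for $l=1/2$ and $k=2$. Given rational $u,v,c$ and a finitely supported rational prior on $w$, it is NP-hard to decide whether some accepted contract reaches a given expected profit.
\end{proposition}

The two criteria therefore behave differently when willpower is unknown. The worst-case problem depends only on the two extreme types and is solved by two maximizations over $X$. Under a prior, the intermediate types matter too, and unless $\mathrm P=\mathrm{NP}$ no formula that can be evaluated in polynomial time gives the exact optimal profit.

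\end{document}
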